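# Convex Volume Optimization of Controlled Invariant Sets: Semidefinite Programs Whose Size Is Independent of the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding a controlled invariant set of nearly maximal volume for a discrete-time linear system with constraints on states and inputs. Known convergent schemes come with complexity bounds that deteriorate when the system is slow, stiff or lightly damped. We show that this dependence can be removed. For every stabilizable system with $n$ states and a fixed constraint polytope, an explicit linear matrix inequality of size $(n/\varepsilon)^{O(n)}$ describes a controlled invariant set containing $1-\varepsilon$ times the maximal one. The size bound does not involve the system matrices. It rests on a structural result: the linear quadratic regulator, together with a bounded number of damped harmonics of its closed-loop poles, is almost as good as any nonlinear controller. The number of modes needed is $\varepsilon^{-\Theta(n)}$ in the worst case. For systems without inputs, we also show that the best polynomial invariant set of degree $d$ loses a fraction of order $d^{-2}$ of the volume in the worst case, up to a factor $\log^2 d$.

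## I. Introduction

The goal of this work is a convex formulation of the maximal invariant set problem whose accuracy can be guaranteed before the dynamics are known. Consider the system

$$x_{t+1}=Ax_t+Bu_t,\qquad z_t:=(x_t,u_t)\in\mathcal Z\subset\mathbb R^{n+m},\tag{1}$$

and the problem

$$\mathbf P^*_{\rm vol}:=\sup_{\mathcal V}\ \operatorname{vol}\mathcal V\quad\text{s.t.}\quad \mathcal V\subseteq\{x:\ \exists u,\ (x,u)\in\mathcal Z,\ Ax+Bu\in\mathcal V\}.\tag{2}$$

Its solution is the maximal controlled invariant set $\mathcal K$. Jasour and Lagoa [1] proposed volume maximization under set containment as a common form for invariant sets, regions of attraction and probabilistic control. They restrict the unknown set to a polynomial family and relax the optimization over its coefficients. This leaves a prior question unanswered: how complex must the family be to capture almost all of $\mathcal K$?

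Approximating the shape of $\mathcal K$ does not answer it. When the system has slow modes, very small changes of shape can destroy invariance. One therefore expects the answer to depend on the time constants of the system.

We prove that for linear systems it does not. We construct convex controlled invariant sets $\mathcal K_k$ with

$$\Big(1-\frac{\kappa_1n^6R}{k}\Big)\mathcal K\subseteq\mathcal K_k\subseteq\mathcal K .$$

Each is described by two positive semidefinite matrices of order at most $(2k)^{13n}$ per facet of $\mathcal Z$. Here $\kappa_1$ is an absolute constant and $R$ depends only on $\mathcal Z$. No stability margin, controllability measure, horizon or sampling period appears in either bound.

### A. Previous Work

The classical methods for (2) are set recursions [2]–[5]. They converge, but the number of steps and the number of facets depend on $(A,B)$. Invariant ellipsoids have fixed complexity but are conservative [6]. An example of Feron, reproduced in [7], shows that they can overestimate the peak of a response by a factor approaching $2n-1$.

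Polynomial methods include the outer approximations of [8], the inner approximations of [9] for systems without inputs, and the support function approach of [10]. Lifting a linear system to its monomials reduces conservatism [7], [11]. The underlying idea, that a root of a high power suppresses dimensional factors, appears in [12].

Closest to our construction are methods that restrict inputs to a finite-dimensional, shift-invariant space. Examples are finite perturbations of a linear feedback [13], Laguerre and related bases [14], [15], and eventually periodic inputs [16]. We take from them the principle that shift invariance yields controlled invariance. What is new here is the choice of the space and the proof that it works uniformly. To our knowledge, no earlier invariant inner approximation reaches accuracy $1-\varepsilon$ with a complexity bound independent of the system.

Our averaging over almost periods follows the Bochner–Fejér method [17] and uses the standard doubling argument for Bohr sets [18]. Our positivity certificate is a discrete-time form of the auxiliary functions used to bound peaks [19].

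### B. The Sequel

Section II collects notation and preliminary results, and Section III states the problem. Section IV reduces it to a finite-dimensional space of trajectories and then to a semidefinite program. Section V treats polynomial invariant sets of systems without inputs. Section VI concludes. The proofs are in the appendices.

## II. Notation and Preliminary Results

### A. Sequences

Sequences are indexed by $\mathbb N=\{0,1,\dots\}$, and $(\sigma y)_t=y_{t+1}$ is the shift. The symbol $\|\cdot\|$ denotes the Euclidean norm or an operator norm, and $\|\cdot\|_F$ the Frobenius norm. A matrix is *stable* if its spectral radius is less than one. Constants in $O(\cdot)$ are absolute, and $0^0=1$.

A sequence has *order* at most $r$ if $p(\sigma)y=0$ for a monic polynomial $p$ of degree $r$. The solutions of this equation are spanned by the sequences $\binom ti\mu^{t-i}$, where $\mu$ is a root of $p$ and $i$ is less than its multiplicity. A member of a shift-invariant space of dimension $r$ has order at most $r$. It therefore vanishes if its first $r$ terms do.

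### B. Standard Results

**Riccati Identity** [20]: If $(A,B)$ is stabilizable and $W\succ0$, there are $P\succ0$, $H\succ0$ and $F$ such that $A+BF$ is stable and, for all $z=(x,u)$,

$$z^TWz+(Ax+Bu)^TP(Ax+Bu)=x^TPx+(u-Fx)^TH(u-Fx).\tag{3}$$

The matrix $F$ is the gain of the linear quadratic regulator.

**Kirszbraun's Theorem** [21]: A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.

**Jackson Kernels** [22]: For each integer $p\ge1$ there is an even probability density $J_p$ on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $p$ and satisfies $\int|\phi|J_p(\phi)\,d\phi=O(1/p)$.

### C. Preliminary Results on Linear Systems

The first lemma is a form of the Boyd–Doyle inequality [23]. The second bounds the conservatism of the ellipsoidal peak estimate of [6], and is closely related, by duality, to Nikolski's estimates for power-bounded matrices [24]. Both serve only as tools.

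**Lemma 1.** *If a real or complex matrix $\begin{pmatrix}T&E\\C&D\end{pmatrix}$ has norm at most one and $T$ is $n\times n$, then $\|D\|\le1$ and $\sum_{i\ge0}\|CT^iE\|\le2n$.*

**Lemma 2.** *Let $M\in\mathbb R^{N\times N}$ be stable, let $\omega>0$, and suppose $\|CM^tb\|\le\omega$ for all $t\in\mathbb N$. Then some $Q\succ0$ satisfies*

$$Q\succeq C^TC,\qquad Q\succeq M^TQM,\qquad b^TQb\le(2N+2)^2\omega^2 .$$

*Proof:* See Appendix A.

## III. Problem Statement

**Assumption 1.** The pair $(A,B)$ is stabilizable. The set $\mathcal Z$ is compact and convex, and $W\succ0$ and $R\ge1$ satisfy

$$\{z:z^TWz\le1\}\subseteq\mathcal Z\subseteq\{z:z^TWz\le R^2\}.$$

Such $W$ and $R$ exist whenever the origin is interior to $\mathcal Z$. If $\mathcal Z=-\mathcal Z$, John's theorem allows $R=\sqrt{n+m}$.

A *trajectory* is a sequence $z=(x,u)$ with $\sigma x=Ax+Bu$. It is *admissible* if $z_t\in\mathcal Z$ for all $t$. The set $\mathcal K$ consists of the initial states of admissible trajectories. It is compact and convex, and the origin is interior to it.

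We look for a controlled invariant set that contains $(1-\varepsilon)\mathcal K$, and from which the origin can be approached admissibly. Such a set settles the linear versions of the three applications in [1].

**Maximal Invariant Set:** It is feasible for (2), and its volume is at least $(1-n\varepsilon)\mathbf P^*_{\rm vol}$.

**Region of Attraction:** The constrained region of attraction of any controller lies in $\mathcal K$. No controller can therefore improve on the set by more than a dilation by $(1-\varepsilon)^{-1}$.

**Probabilistic Control:** If $x_0$ has a density bounded by $\bar\rho$, the probability of meeting the constraints forever is within $n\varepsilon\bar\rho\operatorname{vol}\mathcal K$ of the best possible.

## IV. Convex Problem on Trajectories

### A. Finite-Dimensional Space of Inputs

Let $F$ be as in (3). Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A+BF$, ordered so that $|\lambda_1|\le\dots\le|\lambda_n|$. Let $\theta=(\theta_1,\dots,\theta_q)$ list the distinct arguments in $(0,\pi]$ of the nonzero eigenvalues, so that $q\le(n+1)/2$. For an integer $k\ge2$, put

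$$\gamma_j=1-|\lambda_j|,\qquad a_j=1-\gamma_j/k,$$

$$\Omega_k=\big\{a_j^{\,p}e^{\mathrm i\langle\alpha,\theta\rangle}:\ 1\le j\le n,\ \ p\in\{1,\dots,k^3\},\ \ \alpha\in\mathbb Z^q,\ \|\alpha\|_\infty\le k^2\big\}.$$

The set $\Omega_k$ is closed under conjugation and lies in the open unit disc. It has at most $nk^3(2k^2+1)^q$ elements.

**Theorem 1.** *There is an absolute constant $\kappa_0$ with the following property. Under Assumption 1, every $x_0\in\mathcal K$ is the initial state of a real trajectory such that, for all $t\in\mathbb N$,*

$$u_t=Fx_t+\sum_{\mu\in\Omega_k}b_\mu\mu^t\quad(b_\mu\in\mathbb C^m),\qquad z_t\in\Big(1+\frac{\kappa_0n^6R}{k}\Big)\mathcal Z.\tag{4}$$

*Proof:* See Appendix B.

After rescaling, every point of $(1-\varepsilon)\mathcal K$ has an admissible trajectory of order at most $C_{n,R}\,\varepsilon^{-(n+4)}$. The next theorem shows that the exponent must be linear in $n$, however the modes are chosen.

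**Theorem 2.** *For every even $n$ there is $c_n>0$ such that the following holds for all sufficiently small $\varepsilon$. There are a system satisfying Assumption 1 with $m=2$ and $R=3n$, and a point of $(1-\varepsilon)\mathcal K$, from which no admissible trajectory has order less than $c_n\varepsilon^{-n/4}$.*

*Proof:* See Appendix C.

### B. Finite Semidefinite Program

Now let $\mathcal Z=\{z:c_i^Tz\le1,\ i=1,\dots,\ell\}$. Theorem 1 leaves finitely many unknowns but infinitely many constraints. We replace these constraints by a certificate.

Let $\mathcal S_k$ be the space of real scalar sequences annihilated by $p_k(\sigma)$, where

$$p_k(w)=\prod_{j=1}^n(w-\lambda_j)\prod_{\mu\in\Omega_k}(w-\mu).$$

Let $\mathcal H_k$ be the span of the pointwise products of at most $k^2$ members of $\mathcal S_k$, including the empty product $1$. Let $h_t\in\mathbb R^N$ list the values at time $t$ of a basis of $\mathcal H_k$.

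Define $\mathcal K_k$ as the set of initial states $x_0$ for which the following system in $z\in\mathcal S_k^{n+m}$ and symmetric matrices $X_i,Y_i$ is feasible:

$$x_{t+1}=Ax_t+Bu_t,\qquad 0\le t<2N^2,\tag{5a}$$

$$1-c_i^Tz_t=h_t^TX_ih_t+\sum_{\tau<t}h_\tau^TY_ih_\tau,\qquad 0\le t<2N^2,\quad i=1,\dots,\ell,\tag{5b}$$

$$X_i\succeq0,\quad Y_i\succeq0,\qquad i=1,\dots,\ell.\tag{5c}$$

This is a linear matrix inequality. Its data come from one Riccati equation and the eigenvalues of one $n\times n$ matrix. The following is the main result.

**Theorem 3.** *There is an absolute constant $\kappa_1$ such that, under Assumption 1 and for every $k\ge2$:*

*i) $N\le(2k)^{13n}$.*

*ii) $\mathcal K_k$ is a convex controlled invariant subset of $\mathcal K$. Every solution $z$ of (5) is an admissible trajectory that tends to zero.*

*iii) If $\varepsilon_k:=\kappa_1n^6R/k<1$, then $(1-\varepsilon_k)\mathcal K\subseteq\mathcal K_k$. In particular, $\operatorname{vol}\mathcal K_k\ge(1-n\varepsilon_k)\mathbf P^*_{\rm vol}$.*

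*Proof:* See Appendix D.

### C. Illustrative Example

Identify $\mathbb R^2$ with $\mathbb C$, and take $\eta>0$ and $\vartheta/\pi$ irrational. Consider the weakly actuated oscillator

$$x_{t+1}=e^{\mathrm i\vartheta}\big((1+\eta)x_t-\eta u_t\big),\qquad u_t\in[-1,1],$$

with a state box that contains the unit disc. A trajectory with $|u_t|\le1$ is admissible exactly when

$$x_0=\sum_{t\ge0}\eta(1+\eta)^{-t-1}e^{-\mathrm i\vartheta t}u_t .$$

As $\eta\to0$, equidistribution shows that $\mathcal K$ tends to the disc of radius $2/\pi$. Eventually periodic inputs with bounded transient and period cover a set that shrinks to the origin.

Put $\phi_t=\vartheta t+\phi_0$. In the same limit, the inputs $\cos\phi_t$ reach radius $1/2$, or 62% of the area. The inputs $\frac2{\sqrt3}(\cos\phi_t-\frac16\cos3\phi_t)$ are also bounded by one and reach radius $1/\sqrt3$, or 82% of the area. Theorem 1 extends this gain from harmonics to all systems, including those with active state constraints and many time scales.

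## V. Polynomial Invariant Sets

For systems without inputs, a single polynomial inequality suffices, as in the invariant set problem of [1].

Let $A$ be stable and $\chi=\{x:g_i(x)\ge0,\ i=1,\dots,\ell\}\subseteq[-1,1]^n$. Assume that $\deg g_i\le d_g$, that $g_i\le1$ on $\chi$, and that $g_0:=\min_ig_i(0)>0$. Put

$$\mathcal K^\delta=\{x:\ g_i(A^tx)\ge\delta\ \text{ for all } i,t\},$$

so that $\mathcal K^0$ is the maximal invariant subset of $\chi$.

Let $w(x)\in\mathbb R^N$ list the monomials of degrees $1,\dots,kd_g$, and define $M$ by $w(Ax)=Mw(x)$. Set

$$\Gamma=N^2(2N+2)^2(4\ell+N),\qquad \delta=\Big(\frac{\ln(2\sqrt\Gamma+4)}{2k}\Big)^2=O\Big(\frac{(n\ln(kd_g+1)+\ln\ell)^2}{k^2}\Big).$$

Take $k$ large enough that $\delta<g_0$. Let $f_i=\mathrm{Ch}_k\big((1+\delta-2g_i)/(1-\delta)\big)$, where $\mathrm{Ch}_k$ is the Chebyshev polynomial of degree $k$. Define $C$ by

$$Cw(x)=\big(f_1(x)-f_1(0),\dots,f_\ell(x)-f_\ell(0),\,w(x)\big).$$

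Let $\Pi$ solve the convex problem

$$\max_{\Pi\succ0}\ \log\det\Pi\quad\text{s.t.}\quad M\Pi M^T\preceq\Pi,\quad\operatorname{tr}(C\Pi C^T)\le1,\tag{6}$$

and put $\mathcal V_k=\{x:w(x)^T\Pi^{-1}w(x)\le\Gamma\}$.

**Theorem 4.**

*i) The set $\mathcal V_k$, of degree $2kd_g$, is invariant, and $\mathcal K^\delta\subseteq\mathcal V_k\subseteq\mathcal K^0$.*

*ii) If the $g_i$ are concave, then $\operatorname{vol}\mathcal V_k\ge(1-n\delta/g_0)\operatorname{vol}\mathcal K^0$.*

*iii) Let $\chi=[-1,1]^n$ with $n\ge2$. For every $d\ge1$ there is a stable $A$ such that every invariant set $\{x\in\chi:\mathcal P(x)\ge0\}$ with $\deg\mathcal P\le d$ has volume at most $\big(1-\frac1{30d^2}\big)\operatorname{vol}\mathcal K^0$.*

*Proof:* See Appendix E.

In the worst case over $A$, the convex problem (6) thus converges as fast as exact optimization over all polynomials of the same degree, up to a squared logarithm.

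## VI. Conclusion

Maximal controlled invariant sets of stabilizable linear systems have invariant, semidefinite representable inner approximations of any relative accuracy, with a size bound independent of the dynamics.

The results do not cover general polynomial dynamics or persistent disturbances. They bound the size of the program and say nothing about its numerical conditioning. The constants and exponents have not been optimized. In particular, the best exponent for the order of the trajectories remains open between $n/4$ and $n+4$.

## Appendix A: Proof of Lemmas 1 and 2

**Lemma 1.** We have $C^*C\preceq I-T^*T$ and $EE^*\preceq I-TT^*$. Telescoping gives $\sum_i\|CT^i\|_F^2\le n$ and $\sum_i\|T^iE\|_F^2\le n$. Separate even and odd powers and apply the Cauchy–Schwarz inequality:

$$\sum_i\|CT^iE\|\le\sum_i\|CT^i\|\big(\|T^iE\|+\|T^{i+1}E\|\big)\le2n.\qquad\blacksquare$$

**Lemma 2.** Minimize $b^TQb$ subject to the two matrix inequalities. The problem is bounded below, and it is strictly feasible because $M$ is stable. By strong duality, its value is $\operatorname{tr}(CXC^T)$ for some $X,Y\succeq0$ with

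$$Y+X=MYM^T+bb^T .$$

The matrices $L_1=[Y^{1/2},X^{1/2}]$ and $L_2=[MY^{1/2},b]$ satisfy $L_1L_1^T=L_2L_2^T$. Hence $L_1=L_2U$ for some $U$ with $\|U\|\le1$. In blocks,

$$Y^{1/2}=MY^{1/2}U_{11}+bU_{21},\qquad X^{1/2}=MY^{1/2}U_{12}+bU_{22}.$$

Iterating the first identity and using stability gives

$$X^{1/2}=bU_{22}+\sum_{t\ge0}M^{t+1}b\,U_{21}U_{11}^tU_{12}.$$

By Lemma 1, $\|CX^{1/2}\|_F\le(2N+1)\omega$. The infimum is therefore at most $(2N+1)^2\omega^2$. It is approached by strictly feasible $Q$, which are positive definite. $\blacksquare$

## Appendix B: Proof of Theorem 1

We average an admissible trajectory over time shifts, once for each of the $n$ time scales, and then glue the averages together. The first lemma identifies the shifts that do little harm. It requires no separation between eigenvalues.

**Lemma 3.** *Let $S$ be an operator of norm at most one on a finite-dimensional normed space, with $\prod_{j=1}^n(S-\lambda_jI)=0$ and all $|\lambda_j|<1$. Let $\Delta,\nu\in\mathbb N$. Suppose the indices are divided into fast ones, with $|\lambda_j|\le r$, and slow ones, with $|\lambda_j^\Delta-1|\le\delta$. Then*

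$$\|S^\nu(S^\Delta-I)\|\le8n^2\delta+4nr^{\lfloor\nu/n\rfloor}.$$

*If no index is fast, the last term can be omitted. If all indices are fast, then $\|S^\nu\|\le2nr^{\lfloor\nu/n\rfloor}$.*

*Proof.* If the space is real, complexify it with the norm $\sup_\phi\|x\cos\phi+y\sin\phi\|$ of $x+\mathrm iy$. For a power series $f$, let $\|f\|_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative, and $\|f(S)\|\le\|f\|_1$.

Put $p=\lfloor\nu/n\rfloor$, and let $n_f$ be the number of fast indices. If $n_f>0$ and $nr^p\ge1/2$, the claims are trivial. Otherwise define

$$f(w)=w^{\nu-pn_f}\prod_{j\text{ fast}}(w^p-\lambda_j^p).$$

If $n_f=0$, then $f=w^\nu$. If $n_f>0$, then $p\ge1$ and

$$\|f-w^\nu\|_1\le(1+r^p)^n-1\le2nr^p\le1.$$

If all indices are fast, then $f(S)=0$, which proves the last claim.

For the other claims we may assume $\Delta\ge1$. For each slow $j$, put $\mu_j=\lambda_j^\Delta$ and

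$$b_j(w)=\bar\mu_j\frac{\mu_j-w}{1-\bar\mu_jw}=1-\frac{1-|\mu_j|^2}{1-\bar\mu_jw}.$$

Summing a geometric series gives

$$\|(1-w)(1-b_j)\|_1=1-|\mu_j|^2+(1+|\mu_j|)|1-\mu_j|\le4\delta.$$

The function $(\mu-w)/(1-\bar\mu w)$ is the transfer function $D+wC(1-wT)^{-1}E$ of the unitary matrix with $T=\bar\mu$, $D=\mu$ and $E=-C=\sqrt{1-|\mu|^2}$. A series connection of unitary realizations is unitary. By Lemma 1, a product of $i$ of the $b_j$ therefore has $\|\cdot\|_1\le2i+1$.

Let $g=(1-w)\prod_{j\text{ slow}}b_j$. Telescoping the product gives

$$\|g-(1-w)\|_1\le4\delta\sum_{i<n}(2i+1)=4n^2\delta .$$

The operator $f(S)g(S^\Delta)$ contains every factor $S-\lambda_jI$, so it vanishes. Hence

$$S^\nu(I-S^\Delta)=(S^\nu-f(S))(I-S^\Delta)+f(S)\big(I-S^\Delta-g(S^\Delta)\big),$$

and the bounds follow from $\|f\|_1\le2$. $\blacksquare$

The second lemma supplies the averages. Write $e^{\mathrm i\theta t}=(e^{\mathrm i\theta_1t},\dots,e^{\mathrm i\theta_qt})$ and $\psi_j(t)=(\gamma_jt,e^{\mathrm i\theta t})\in\mathbb R^{2q+1}$. The distance

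$$d_j(h)=\|\psi_j(t+h)-\psi_j(t)\|$$

does not depend on $t$ and is subadditive in $h$. Let $\pi_j$ be the probability distribution on $\mathbb N$ proportional to $e^{-kd_j(\Delta)}$.

**Lemma 4.** *We have $\sum_\Delta\pi_j(\Delta)d_j(\Delta)\le27n/k$. Moreover, if $\|v_t\|\le1$ for all $t$ and $\bar v_t=\sum_\Delta\pi_j(\Delta)v_{t+\Delta}$, then $\|\bar v_{t+h}-\bar v_t\|\le2kd_j(h)$.*

*Proof.* Let $n'=2q+1\le3n$, and let $\beta(i)$ count the $\Delta\in\mathbb N$ with $kd_j(\Delta)\le in'$. A ball of radius $in'/k$ in $\mathbb R^{n'}$ is covered by $(1+4i)^{n'}$ balls of radius $n'/(2k)$.

Consider the times that $\psi_j$ maps into one small ball. Subtracting the smallest of them gives distinct times counted by $\beta(1)$. Hence $\beta(i)\le(1+4i)^{n'}\beta(1)$, and

$$\sum_\Delta e^{-kd_j(\Delta)/2}\le\beta(1)\Big(\sum_{i\ge1}(1+4i)e^{-(i-1)/2}\Big)^{n'}\le29^{n'}\beta(1).$$

Also $\sum_\Delta e^{-kd_j(\Delta)}\ge e^{-n'}\beta(1)$. The $\pi_j$-mean of $e^{kd_j/2}$ is thus at most $(29e)^{n'}$. By Jensen's inequality, the mean of $kd_j$ is at most $9n'\le27n$.

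For the second claim, subadditivity gives $\pi_j(\Delta+h)\ge e^{-kd_j(h)}\pi_j(\Delta)$. So $\bar v_t-e^{-kd_j(h)}\bar v_{t+h}$ is a nonnegative combination of values of $v$, with total weight $1-e^{-kd_j(h)}\le kd_j(h)$. The claim follows. $\blacksquare$

Now fix an admissible trajectory $z$ starting at $x_0$.

**Step 1: Lossless coordinates.** Put $\xi=P^{1/2}x$, $v=H^{1/2}(u-Fx)$ and $\zeta=W^{1/2}z$. Trajectories are exactly the solutions of

$$\xi_{t+1}=T\xi_t+Ev_t,\qquad\zeta_t=C\xi_t+Dv_t,\tag{7}$$

for fixed matrices $T,E,C,D$, where $T$ is similar to $A+BF$. By (3), the block matrix in (7) is an isometry. Lemma 1 therefore gives $\sum_i\|G_i\|\le2n$ for $G_i=CT^iE$. From zero initial state, the map $v\mapsto\zeta$ has gain at most $3n$ in the supremum norm.

The transpose of an isometry is a left inverse, so

$$\xi_t=T^T\xi_{t+1}+C^T\zeta_t,\qquad v_t=E^T\xi_{t+1}+D^T\zeta_t.$$

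Since $\xi$ is bounded and $T$ is stable, it follows that $v_t=D^T\zeta_t+\sum_iG_i^T\zeta_{t+1+i}$.

Define the norm $\|\xi\|_*=\sup_i\|CT^i\xi\|$, in which $T$ has norm at most one. The free response $CT^i\xi_t$ equals $\zeta_{t+i}$ minus a forced response. Since $\|\zeta_t\|\le R$, we obtain

$$\|v_t\|\le3nR,\qquad\|\xi_t\|_*\le R+9n^2R\le10n^2R.\tag{8}$$

**Step 2: Averaging.** For $j=1,\dots,n$ define

$$(\xi^j_t,v^j_t,\zeta^j_t)=\sum_\Delta\pi_j(\Delta)\,(\xi_{t+\Delta},v_{t+\Delta},\zeta_{t+\Delta}),$$

and let all three be zero for $j=n+1$. By convexity, each of these is an admissible trajectory and satisfies (8).

Fix $j\le n$, $\Delta$ and $\nu$. For $i\ge j$ we have $1-|\lambda_i|^\Delta\le\gamma_j\Delta$, and so $|\lambda_i^\Delta-1|\le2d_j(\Delta)$. Call these indices slow and the others fast. The bound in Lemma 3 is then

$$\beta=16n^2d_j(\Delta)+4n|\lambda_{j-1}|^{\lfloor\nu/n\rfloor},$$

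where the last term is absent for $j=1$. By (7),

$$T^\nu(\xi_{t+\Delta}-\xi_t)=T^\nu(T^\Delta-I)\xi_t+\sum_{i<\Delta}T^{\nu+i}Ev_{t+\Delta-1-i}.\tag{9}$$

Lemma 3 with $S=T$ bounds the first term by $10n^2R\beta$ in the norm $\|\cdot\|_*$.

For the second term, apply Lemma 3 to $S=\sigma$ on the span of the shifts of the sequence $G$, with the norm $\|G\|_{\ell^1}=\sum_i\|G_i\|$. The characteristic polynomial of $T$ annihilates this operator. For $p\ge\nu$,

$$\sum_{i=p}^{p+\Delta-1}\|G_i\|=\|\sigma^pG\|_{\ell^1}-\|\sigma^{p+\Delta}G\|_{\ell^1}\le\|\sigma^\nu(\sigma^\Delta-I)G\|_{\ell^1}\le2n\beta .$$

By (8), the second term of (9) is therefore at most $6n^2R\beta$ in the norm $\|\cdot\|_*$. Averaging over $\Delta$ with Lemma 4 gives

$$\|T^\nu(\xi^j_t-\xi_t)\|_*=O\big(n^5R/k+n^3R|\lambda_{j-1}|^{\lfloor\nu/n\rfloor}\big),\tag{10}$$

again without the last term for $j=1$.

Put $\eta^j=\xi^j-\xi^{j+1}$. Then, for $j=1,\dots,n$,

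$$\|T^\nu\eta^j_t\|_*=O\big(n^5R/k+n^3R|\lambda_j|^{\lfloor\nu/n\rfloor}\big).\tag{11}$$

For $j<n$ this follows from (10). For $j=n$ it follows from (8) and the last claim of Lemma 3.

**Step 3: Gluing.** Define

$$\tilde\xi_t=\sum_{j=1}^na_j^t(\xi^j_t-\xi^{j+1}_t),$$

and define $\tilde v$ and $\tilde\zeta$ in the same way. Then

$$\tilde\zeta_t=a_1^t\zeta^1_t+\sum_{j=2}^n(a_j^t-a_{j-1}^t)\zeta^j_t.$$

Since $a_1\le\dots\le a_n$, the weights are nonnegative, and their sum is $a_n^t\le1$. Hence $\tilde\zeta_t\in W^{1/2}\mathcal Z$. Also $\tilde\zeta=C\tilde\xi+D\tilde v$, $\tilde\xi_0=\xi^1_0$, and

$$\tilde\xi_{t+1}=T\tilde\xi_t+E\tilde v_t-\sum_j(1-a_j)a_j^t\eta^j_{t+1}.$$

Let $(\hat\xi,\hat\zeta)$ be the exact solution of (7) with initial state $\xi_0$ and input $\tilde v$. Then

$$\hat\xi_t-\tilde\xi_t=T^t(\xi_0-\xi^1_0)+\sum_j\sum_{\tau<t}(1-a_j)a_j^\tau\,T^{t-1-\tau}\eta^j_{\tau+1}.$$

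Apply (10) with $j=1$ to the first term and (11) to the others. We have

$$\sum_\tau(1-a_j)a_j^\tau=1,\qquad(1-a_j)\sum_\nu|\lambda_j|^{\lfloor\nu/n\rfloor}=\frac{\gamma_j}k\cdot\frac n{\gamma_j}=\frac nk .$$

The time constants cancel, and we obtain

$$\|\hat\zeta_t-\tilde\zeta_t\|\le\|\hat\xi_t-\tilde\xi_t\|_*=O(n^6R/k).\tag{12}$$

**Step 4: Finitely many modes.** Fix $j$ and put $y=v^j-v^{j+1}$. By (8), Lemma 4 and the inequality $d_{j+1}\le d_j$ for $j<n$,

$$\|y_t\|\le6nR,\qquad\|y_{t+h}-y_t\|\le12nRk\,d_j(h).$$

Write $s=a_j^t$ and $s'=a_j^{t+h}$. Since $a_j^{-h}-1\ge h(1-a_j)$, we have $s'\gamma_jh\le k(s-s')$. Therefore

$$\|sy_t-s'y_{t+h}\|\le18nRk\big(k(s-s')+\|e^{\mathrm i\theta t}-e^{\mathrm i\theta(t+h)}\|\big).$$

Define $\Phi(ka_j^t,e^{\mathrm i\theta t})=a_j^ty_t$ for $t\in\mathbb N$, and $\Phi(0,e^{\mathrm i\phi})=0$ for all $\phi\in\mathbb R^q$. This map is Lipschitz with constant $O(nRk)$. Extend it to $\mathbb R^{2q+1}$ by Kirszbraun's theorem.

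Substitute $s=(1+\cos\phi_0)/2$ in $\Phi(ks,e^{\mathrm i\phi})$. Convolve with $J_{k^3}$ in $\phi_0$ and with $J_{k^2}$ in each of $\phi_1,\dots,\phi_q$. The uniform error is

$$O\big(nRk\,(k/k^3+q/k^2)\big)=O(n^2R/k).$$

The result is even in $\phi_0$. It is therefore a polynomial of degree at most $k^3$ in $s$, whose coefficients are trigonometric polynomials of degree at most $k^2$ in each remaining angle. Subtract its value at $s=0$, which at most doubles the error. Evaluated at $s=a_j^t$ and $\phi=\theta t$, it is a real-valued combination of the sequences $\mu^t$ with $\mu\in\Omega_k$.

Summing over $j$ gives such a combination $v'$ with $\sup_t\|v'_t-\tilde v_t\|=O(n^3R/k)$. The trajectory with initial state $x_0$ and input $v'$ has the form required in (4). Its output differs from $\hat\zeta$ by $O(n^4R/k)$. By (12), it stays within $O(n^6R/k)$ of $W^{1/2}\mathcal Z$. This convex set contains the unit ball, so the inclusion in (4) follows. $\blacksquare$

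## Appendix C: Proof of Theorem 2

Write $n=2q$, and take $x\in\mathbb C^q$ and $u\in\mathbb C$. Let $L$ be the largest power of two with $8q^22^{q/2}L^2\varepsilon\le1$. For small $\varepsilon$ we have $L\ge2$.

Let $p$ be the normalized Rudin–Shapiro polynomial [25]. It has degree $L-1$, coefficients $\pm L^{-1/2}$, and modulus at most $\sqrt2$ on the unit disc. Put $\varphi(x)=\prod_jp(x_j)$, $\eta=(q2^{q/2}L^2)^{-1}$ and

$$\mathcal Z=\{(x,u):\ |x_j|\le1\text{ for all }j,\ \ |u-\eta\varphi(x)|\le q-\|x\|^2\}.$$

By Bernstein's inequality, on the polydisc the first partial derivatives of $\varphi$ are bounded by $2^{q/2}L$ and the second by $2^{q/2}L^2$. Hence $\operatorname{Re}\big(\omega(u-\eta\varphi(x))\big)+\|x\|^2$ is convex there for every $|\omega|=1$, and $\mathcal Z$ is convex. The set $\mathcal Z$ lies between the balls of radii $1/2$ and $3q$, so $R=3n$ is allowed.

Let $M=L^q$ and $\Theta=\operatorname{diag}(e^{2\pi\mathrm i/L^j})_{j=1}^q$. Take $B=0$ and $A=\rho\Theta$, where $0<\rho<1$ satisfies $(1-\varepsilon)\rho^{2M}\ge1-2\varepsilon$. The point $\mathbf 1=(1,\dots,1)$ belongs to $\mathcal K$, as the input $u=\eta\varphi(x)$ shows.

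Every admissible trajectory from $(1-\varepsilon)\mathbf 1$ satisfies, for $t<2M$,

$$|u_t-\eta\varphi(\Theta^t\mathbf 1)|\le4q\varepsilon+2\varepsilon/L\le5q\varepsilon .$$

We have $\varphi(\Theta^t\mathbf 1)=M^{-1/2}\sum_\mu\pm\mu^t$, where $\mu$ runs once over the $M$-th roots of unity. All singular values of the $M\times M$ Hankel matrix of this sequence therefore equal $\sqrt M$.

If the trajectory has order at most $r$, the Hankel matrix of $u$ has rank at most $r$. The Eckart–Young theorem gives

$$\eta^2M(M-r)\le25q^2\varepsilon^2M^2.$$

Since $8q\varepsilon\le\eta$, it follows that $r>M/2$. By the choice of $L$, we have $M/2\ge c_n\varepsilon^{-n/4}$. $\blacksquare$

## Appendix D: Proof of Theorem 3

Write $d=k^2$.

**i)** The roots of $p_k$ have multiplicity at most $n+1$. So $\mathcal H_k$ lies in the span of the sequences $\binom ti\mu^{t-i}$, where $i\le nd$ and $\mu$ is a product of at most $d$ roots. Such a product is determined by the exponents of the $\lambda_j$, the $a_j$ and the $e^{\mathrm i\theta_j}$. Hence

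$$N\le(nd+1)(d+1)^n(dk^3+1)^n(2dk^2+1)^n\le(24k^{13})^n\le(2k)^{13n}.$$

**ii)** The products of two members of $\mathcal H_k$, together with their running sums, span a shift-invariant space of dimension at most $2N^2$. Both sides of (5a) and (5b) belong to it, componentwise. These equations therefore hold for all $t\in\mathbb N$.

Let $\Sigma$ be the cone of sums of squares of members of $\mathcal H_k$. Let $\mathcal C$ be the cone of sequences $s_t+\sum_{\tau<t}s'_\tau$ with $s,s'\in\Sigma$. Then (5) says that $z\in\mathcal S_k^{n+m}$ is a trajectory and $1-c_i^Tz\in\mathcal C$ for all $i$.

Members of $\mathcal C$ are nonnegative, so $z$ is admissible. The roots of $p_k$ lie in the open unit disc, so $z$ tends to zero.

The cone $\mathcal C$ is shift invariant, because

$$s_{t+1}+\sum_{\tau<t+1}s'_\tau=\big((\sigma s)_t+s'_0\big)+\sum_{\tau<t}(\sigma s')_\tau$$

and $\Sigma$ is shift invariant and contains the nonnegative constants. Thus $\sigma z$ also solves (5), with suitable matrices, and $x_1\in\mathcal K_k$. Convexity holds because (5) is a linear matrix inequality.

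**iii)** Put $\epsilon=\ln(6N)/d$. By i), $\epsilon\le14n/k$. We first prove the following claim.

*If $y\in\mathcal S_k$ and $-R\le y_t\le1-(1+R)\epsilon$ for all $t$, then $1-y\in\mathcal C$.*

Let $\bar y=(y+R)/(1+R)$, which takes values in $[0,1-\epsilon]$. Then $0\le\bar y_t^{\,d}\le1/(6N)$, and the same bounds hold for the limit $\beta=(R/(1+R))^d$.

The sequence $f=\bar y^{\,d}-\beta$ satisfies $|f_t|\le1/(6N)$. It belongs to the span of the nonempty products in $\mathcal H_k$. That space is shift invariant, has dimension $N-1$, and consists of sequences tending to zero. A basis $w$ of it therefore satisfies $w_{t+1}=Mw_t$ with $M$ stable.

Apply Lemma 2 with $b=w_0$ and $f=Cw$. The sequence $V_t=w_t^TQw_t$ satisfies

$$V-f^2\in\Sigma,\qquad V-\sigma V\in\Sigma,\qquad V_0\le1/9 .$$

Consequently $V_0-f^2\in\mathcal C$, since

$$V_0-f_t^2=(V_t-f_t^2)+\sum_{\tau<t}(V_\tau-V_{\tau+1}).$$

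It follows that

$$1-\bar y^{\,2d}=(1-2V_0-2\beta^2)+2(V_0-f^2)+(f-\beta)^2\in\mathcal C .$$

The univariate polynomial $s^{2d}-2ds+2d-1$ is nonnegative on $\mathbb R$. It is thus a sum of squares of polynomials of degree at most $d$, and substituting $s=\bar y$ gives a member of $\Sigma$. Adding this to $1-\bar y^{\,2d}$ shows that $2d(1-\bar y)\in\mathcal C$. Since $1-y=(1+R)(1-\bar y)$, the claim is proved.

Now set $\kappa_1=\kappa_0+28$ and let $x_0\in\mathcal K$. Take the trajectory of Theorem 1. Applying $\prod_{\mu\in\Omega_k}(\sigma-\mu)$ to it gives a trajectory with $u=Fx$, which is annihilated by $\prod_j(\sigma-\lambda_j)$. Its components therefore lie in $\mathcal S_k$.

Multiply the trajectory by $1-\varepsilon_k$. The result $z$ satisfies

$$c_i^Tz_t\le1-28n^6R/k\le1-(1+R)\epsilon .$$

In particular $z_t\in\mathcal Z$, so Assumption 1 gives $-z_t/R\in\mathcal Z$, and hence $c_i^Tz_t\ge-R$. By the claim, $z$ solves (5). Thus $(1-\varepsilon_k)x_0\in\mathcal K_k$. $\blacksquare$

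## Appendix E: Proof of Theorem 4

**i)** The matrix $M$ is stable, so (6) is feasible. The trace constraint bounds $\Pi$, so the maximum is attained.

Let $V=w^T\Pi^{-1}w$. The constraints give $V(Ax)\le V(x)$ and $V(x)\ge\|Cw(x)\|^2$. In particular, $\mathcal V_k$ is invariant.

Where $\delta\le g_i\le1$ we have $|f_i|\le1$, and this includes the origin. Where $g_i<0$ we have

$$f_i\ge\frac12\Big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\Big)^k\ge\frac12e^{2k\sqrt\delta}=\sqrt\Gamma+2 .$$

So $V>\Gamma$ outside $\chi$. Together with invariance, this gives $\mathcal V_k\subseteq\mathcal K^0$.

If $x\in\mathcal K^\delta$, then $\|CM^tw(x)\|^2\le4\ell+N$ for all $t$. Let $Q$ be given by Lemma 2 with $b=w(x)$. Then $Q^{-1}/N$ is feasible for (6). First-order optimality gives $\operatorname{tr}(\Pi^{-1}Q^{-1}/N)\le N$, and so $\Pi^{-1}\preceq N^2Q$. Hence $V(x)\le\Gamma$.

**ii)** Concavity gives $(1-\delta/g_0)\mathcal K^0\subseteq\mathcal K^\delta$. Now apply i).

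**iii)** Let $L=8d$. Let $A$ be $\rho$ times the rotation by $2\pi/L$ in the first two coordinates, with $\rho<1$ close to one. Let $\mathcal R$ be the regular $L$-gon of inradius one whose normals have angles $2\pi j/L$, and put $\mathcal R'=\rho^{-L}\mathcal R$. Then

$$\mathcal R\times[-1,1]^{n-2}\subseteq\mathcal K^0\subseteq\mathcal R'\times[-1,1]^{n-2}.$$

Let $\mathcal V=\{x\in\chi:\mathcal P(x)\ge0\}$ be invariant, so that $\mathcal V\subseteq\mathcal K^0$. Fix the last $n-2$ coordinates. A centered circle with radius strictly between the inradius and circumradius of $\mathcal R'$ meets $\mathcal R'$ in $L$ equal arcs.

For $\rho$ close to one, the midpoints of the gaps between these arcs lie in $\chi$, except for the four on the axes. At those $L-4$ midpoints, $\mathcal P<0$. They cut the circle into intervals, each containing at most two arcs.

On the circle, $\mathcal P$ is a nonzero trigonometric polynomial, so it has at most $2d$ zeros counted with multiplicity. Each interval that meets $\mathcal V$ contains at least two of them. Thus $\mathcal V$ meets at most $2d=L/4$ arcs.

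Integrating over the radius, $\mathcal V$ misses at least three quarters of the part of $\mathcal R'$ outside its inscribed disc. That part has relative area

$$1-\frac\pi L\cot\frac\pi L\ge\frac{\pi^2}{3L^2}.$$

Therefore

$$\operatorname{vol}\mathcal V\le\Big(1-\frac{\pi^2}{256d^2}\Big)\rho^{-2L}\operatorname{vol}\mathcal K^0 .$$

Since $\pi^2/256>1/30$, the claim holds for $\rho$ close enough to one. $\blacksquare$
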